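# On the worst-case variance of boosted kernel regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Nadaraya-Watson estimator with a strictly positive definite kernel is iterated by $L_2$ boosting, its variance, averaged over $n$ distinct design points, starts at or below the error variance $\sigma^2$ and tends to $\sigma^2$. We determine how large it can become in between, in the worst case over fixed designs and numbers of iterations. For the normal kernel the order is $\sigma^2$ in one dimension and exactly $\sigma^2n^{D/(D+2)}$ in each dimension $D\ge2$. The univariate bound does not follow from positive definiteness: we construct a symmetric, unimodal, positive definite kernel, arbitrarily close to the normal one, for which the order is $\sigma^2n$. The extremal designs are strongly clustered. With the normal kernel they also need very many iterations, since we prove that the average variance after $b$ steps is $O(\sigma^2\log^D(b+2))$ on every design.

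*Key words:* Degrees of Freedom; Fock Space; Nadaraya-Watson Estimator; Non-symmetric Smoothers; Overfitting; Positive Definite Kernels.

## 1 Introduction

### 1.1 Objectives and motivation

The resistance of $L_2$ boosting to overfitting is usually explained by a calculation of Bühlmann and Yu (2003). Suppose the weak learner has a symmetric hat matrix with eigenvalues in $(0,1]$. Then the average variance of the fit increases to the error variance $\sigma^2$ by geometrically decreasing amounts. It never exceeds $\sigma^2\mathrm{df}/n$, where df is the trace of the boosted hat matrix.

Di Marzio and Taylor (2008) boosted the Nadaraya-Watson (N-W) estimator, whose hat matrix is not symmetric, and called the result $L_2$BoostNW. Their Theorem 1 locates the eigenvalues for symmetric, unimodal, positive definite kernels. Their Theorem 2 shows that the average variance again tends to $\sigma^2$. They read this as the same slow increase as in the symmetric case, and they carried the method over to multivariate data with the normal kernel.

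The eigenvalues of a non-symmetric matrix determine the limit of its powers, but not their size on the way there (Trefethen and Embree, 2005). A boosting algorithm is always stopped on the way. So we ask how far the limit theorem can be strengthened to a bound valid at every step and for every design.

We find the exact orders. The table gives the supremum of the average variance over designs of $n$ points, bandwidths and iterations, up to constants depending only on the dimension $D$.

| Kernel | Dimension | Worst-case average variance |
|---|---|---|
| normal | $D=1$ | $\sigma^2$ |
| normal | $D\ge2$ | $\sigma^2n^{D/(D+2)}$ |
| worst symmetric, unimodal, positive definite kernel | $D=1$ | $\sigma^2n$ |

Thus the bound $\sigma^2$ survives, up to a constant, for the univariate normal kernel. It is lost when a second covariate is added, and it can be lost by an arbitrarily small change of the kernel.

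Section 2 treats general positive definite kernels. Section 3 gives matching upper and lower bounds for the normal kernel and relates them to earlier work. Section 4 discusses the scope of the results. The proofs are collected in the Appendix.

### 1.2 $L_2$BoostNW

Let $Y_i=m(x_i)+\varepsilon_i$ for $i=1,\dots,n$, with fixed $x_i\in\mathbb R^D$ and uncorrelated centred errors of variance $\sigma^2$. The kernel $K$ is continuous, non-negative, symmetric and positive definite, with $K(0)>0$.

Multiplying $K$ by a positive constant does not change the smoother, so we write the normal kernel as $\varphi(x):=\exp(-|x|^2/2)$. Bandwidths can be absorbed into the design, so we take $h=1$. The upper bounds below therefore hold for all bandwidths, and the examples can be rescaled to any given bandwidth.

Put
$$(\mathbf K)_{ij}:=K(x_i-x_j),\qquad d_i:=\sum_jK(x_i-x_j),\qquad \mathbf N:=\operatorname{diag}(1/d_i).$$
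The N-W fit is $\widehat{\mathbf m}_0=\mathbf{NKY}$. Each boosting step adds the N-W fit of the current residuals, which gives
$$\widehat{\mathbf m}_b=\mathbf M_b\mathbf Y,\qquad \mathbf M_b=\mathbf I-(\mathbf I-\mathbf{NK})^{b+1}.$$
We study
$$\operatorname{ave-var}(\widehat{\mathbf m}_b):=\frac1n\sum_i\operatorname{var}\widehat m_b(x_i),\qquad \mathrm{df}_b:=\operatorname{trace}\mathbf M_b .$$

The matrix $\mathbf S:=\mathbf N^{1/2}\mathbf K\mathbf N^{1/2}$ is positive semidefinite and similar to the stochastic matrix $\mathbf{NK}$. Its eigenvalues therefore lie in $[0,1]$ and include 1. Set
$$g(\lambda):=1-(1-\lambda)^{b+1},\qquad \mathbf A:=g(\mathbf S).$$
Then $0\le\mathbf A\le\mathbf I$ and $\mathbf M_b=\mathbf N^{1/2}\mathbf A\mathbf N^{-1/2}$. Hence $\mathrm{df}_b=\operatorname{trace}\mathbf A\in[1,n]$, and
$$\operatorname{var}\widehat m_b(x_i)=\sigma^2\sum_jA_{ij}^2\,\frac{d_j}{d_i}.\tag{1}$$
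The ratios $d_j/d_i$ are the price of asymmetry: noise is amplified when it passes from a dense part of the design to a sparse one.

Below, $c$ and $C$ are positive constants that depend only on $D$ and may change from line to line.

## 2 $L_2$ boosting and positive definite kernels

Since $K(0)\le d_i\le nK(0)$ and $\sum_jA_{ij}^2\le A_{ii}\le1$, Equation (1) gives
$$\operatorname{var}\widehat m_b(x_i)\le\sigma^2n,\qquad \operatorname{ave-var}(\widehat{\mathbf m}_b)\le\sigma^2\,\mathrm{df}_b\le\sigma^2n.\tag{2}$$
The bound $\sigma^2\mathrm{df}_b$ is $n$ times the one for symmetric learners. Nevertheless, the order $\sigma^2n$ cannot be improved under the hypotheses of Di Marzio and Taylor (2008).

**Theorem 1** *Let $D=1$ and $0<\epsilon\le1$. There is a continuously differentiable, symmetric, unimodal, strictly positive definite kernel $K$, with*
$$\varphi\le K\le(1+\epsilon)\varphi,$$
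*that has the following property. For every $n\ge5$ there are $n$ distinct design points and an iteration $b$ such that*
$$\operatorname{ave-var}(\widehat{\mathbf m}_b)\ge c\,\sigma^2n,$$
*where $c>0$ is an absolute constant.*

The proof is in the Appendix.

A single kernel serves for all $n$, and after normalization it is a second-order kernel with normal tails. On these designs the average variance is at most $\sigma^2$ at $b=0$, because the N-W fit is a weighted mean. It then rises to order $\sigma^2n$, and finally returns to $\sigma^2$. Any better bound must therefore use more than the positive definiteness, shape and tails of the kernel.

## 3 The normal kernel

### 3.1 Bounds for every design and every step

**Theorem 2** *Let $K=\varphi$. For every design in $\mathbb R^D$ and every $b\ge0$:*

1. $\operatorname{ave-var}(\widehat{\mathbf m}_b)\le C\sigma^2$ *if $D=1$;*
2. $\operatorname{ave-var}(\widehat{\mathbf m}_b)\le C\sigma^2\,\mathrm{df}_b^{\,D/(D+2)}$;
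3. $\operatorname{ave-var}(\widehat{\mathbf m}_b)\le C\sigma^2\log^D(b+2)$.

The proof is in the Appendix.

Part 2 rests on an inequality which says that long-range weights must be paid for in degrees of freedom. With the bandwidth restored, it reads
$$\sum_{i,j}(\mathbf M_b)_{ij}(\mathbf M_b)_{ji}\,|x_i-x_j|^2\le D\,h^2\,\mathrm{df}_b.\tag{3}$$

This explains the exponent. Within distance $R$ of a heavy cluster there is room for about $R^D$ isolated points. By (1), each isolated point that is strongly linked to the cluster adds about $\sigma^2$ to the average variance. By (3), a link of length $R$ costs about $R^2$ degrees of freedom. An average variance of $\sigma^2R^D$ thus costs about $R^{D+2}$ degrees of freedom.

On the line there is a second obstruction: the total squared weight of the long links leaving a unit interval is bounded. This gives part 1.

### 3.2 The first two bounds are attained

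**Theorem 3** *Let $K=\varphi$.*

1. *Let $D\ge2$, $n\ge2$ and $C(\log n)^{1+D/2}\le\nu\le n$. There are $n$ distinct design points and an iteration $b$ such that*
$$\mathrm{df}_b\le\nu\qquad\text{and}\qquad\operatorname{ave-var}(\widehat{\mathbf m}_b)\ge c\,\sigma^2\nu^{D/(D+2)}.$$
2. *Let $D=1$ and let $n$ be sufficiently large. There are $n$ distinct design points and an iteration $b$ such that $\mathrm{df}_b\le C\log n$ and one fitted value has variance at least $c\,\sigma^2n$. In particular, $\operatorname{ave-var}(\widehat{\mathbf m}_b)\ge c\,\sigma^2$.*

The proof is in the Appendix.

Taking $\nu=n$ completes the table of Section 1.1. Smaller values of $\nu$ show that the effect does not require the fit to be close to interpolation. For $D\ge2$ the average variance can tend to infinity while the degrees of freedom grow only as a power of $\log n$. Part 2 shows that the univariate bound in Theorem 2 concerns the average only, since a single fitted value can reach the maximal order allowed by (2).

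The design consists of a cluster at the origin and about $R^D$ isolated pairs of points at distance of order $R$. Each pair lies on its own line through the origin, and the cluster devotes about $R^2$ points to each line. The difficulty is that only about $R^{D-1}$ of these lines can be well separated, so the links interfere. We overcome this by linking nearby lines through polynomials of different degrees, chosen by a greedy rule.

### 3.3 Links to previous work

Cornillon, Hengartner and Matzner-Løber (2008, 2011) used the symmetric matrix $\mathbf S$ and showed that boosting can diverge when the kernel is not positive definite. In our examples the kernel is positive definite and the iteration converges.

Park, Lee and Ha (2009) proved that a fixed number of steps preserves the variance order $1/(nh)$ for a univariate design density bounded away from zero. Their bound grows geometrically with the number of steps. Dombry and Esstafa (2020), working with a vanishing learning rate, characterized boundedness of the iterates on a given design through the Jordan form of the learner. They obtained monotone variance for symmetric learners. Chatla (2022) avoided the asymmetry by changing the smoother.

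None of these results gives a bound for $L_2$BoostNW that is uniform in both the design and the iteration. We know of no earlier such bound beyond the elementary (2), and of no earlier lower bound for this problem.

Several of our tools are borrowed:

- The function space is that of Bargmann (1961).
- Inequality (3) is a commutator sum rule of the kind familiar in quantum mechanics. The finite-rank argument in Lemma 2 is in the spirit of Berger and Shaw (1973).
- Limits of spans of exponentials at coalescing points were studied by de Boor and Ron (1990), and the corresponding limits of kernel matrices by Barthelmé and Usevich (2021).
- The ordering of the lines in Lemma 4 adapts the greedy rule of Leja (1957).
- Haas et al. (2023) added a narrow spike to a smooth kernel in order to make overfitting benign. Theorem 1 uses periodic spikes, with the opposite effect.

## 4 Discussion

### 4.1 Scope of the results

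The lower bounds are worst-case statements. Their designs contain nearly coincident points, and their constants are very small. If all the $d_i$ are within a factor $Q$ of one another, (1) gives $\operatorname{ave-var}(\widehat{\mathbf m}_b)\le Q\sigma^2\mathrm{df}_b/n$, so strong inhomogeneity is necessary. We do not claim that the lower bounds occur for samples from a fixed density.

The constructions give no explicit value of $b$. For the normal kernel, part 3 of Theorem 2 shows that the order $\sigma^2n^{D/(D+2)}$ requires $\log(b+2)\ge c\,n^{1/(D+2)}$. We have not determined the best power of $\log b$ in that bound, nor the worst case for the triangular kernel.

### 4.2 Conclusions

Convergence of the variance of $L_2$BoostNW to $\sigma^2$ does not imply that it stays of order $\sigma^2$. For the normal kernel it does so uniformly over designs exactly when $D=1$. In higher dimensions a weaker form of resistance to overfitting holds on every design: the average variance is bounded by a power of the logarithm of the number of iterations.

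## Appendix

We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert-Schmidt norm. For fixed $b$, the matrix $\mathbf A$ and the $d_i$ are continuous in the design. Upper bounds may therefore be proved for distinct points.

We use the following fact twice. Suppose $\|T\|\le1$, and $\|Tv\|\le\|T'v\|$ for all $v$ in a subspace of codimension at most $k$. An orthonormal basis adapted to that subspace shows that
$$\|T\|_{HS}^2\le k+\|T'\|_{HS}^2.\tag{4}$$

Let $\mathcal F$ be the Hilbert space of real power series $F(x)=\sum_\alpha c_\alpha x^\alpha$ on $\mathbb R^D$ with $\|F\|^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty$. With $k_y(x):=e^{x\cdot y}$ we have $F(y)=\langle F,k_y\rangle$. Consequently
$$\varphi(x-y)=\langle\xi_x,\xi_y\rangle,\qquad \xi_x:=\varphi(x)k_x .$$
For the normal kernel, $\mathbf S=\Phi^*\Phi$, where $\Phi:\mathbb R^n\to\mathcal F$ is given by $\Phi e_i:=d_i^{-1/2}\xi_{x_i}$.

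### Upper bounds

**Lemma 1** *If $K=\varphi$, then $\sum_{i,j}A_{ij}^2|x_i-x_j|^2\le D\,\mathrm{df}_b$.*

This is (3), because $A_{ij}^2=(\mathbf M_b)_{ij}(\mathbf M_b)_{ji}$.

**Proof:** Fix one coordinate. Let $\partial$ denote differentiation with respect to it, let $\partial^*$ denote multiplication by it, and let $\mathbf X$ be the diagonal matrix of its values at the design points. Then $\partial\Phi=\Phi\mathbf X$. For $F,F'$ in the range of $\Phi$, comparison of coefficients gives
$$\langle\partial^*F,F'\rangle=\langle F,\partial F'\rangle,\qquad\|\partial^*F\|^2=\|\partial F\|^2+\|F\|^2.$$

Let $v_k$ be orthonormal eigenvectors of $\mathbf S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Put $X_{kl}:=v_k^T\mathbf Xv_l$. The functions $u_k:=\lambda_k^{-1/2}\Phi v_k$ are orthonormal, and
$$\partial u_k=\sum_l(\lambda_l/\lambda_k)^{1/2}X_{kl}u_l,\qquad\langle\partial^*u_k,u_l\rangle=(\lambda_k/\lambda_l)^{1/2}X_{kl}.$$
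Bessel's inequality for $\partial^*u_k$ now yields
$$\sum_lX_{kl}^2\Big(\frac{\lambda_k}{\lambda_l}-\frac{\lambda_l}{\lambda_k}\Big)\le1 .$$
Multiplying by $g(\lambda_k)$ and summing over $k$, we obtain
$$\sum_{k<l}X_{kl}^2\{g(\lambda_k)-g(\lambda_l)\}\Big(\frac{\lambda_k}{\lambda_l}-\frac{\lambda_l}{\lambda_k}\Big)\le\mathrm{df}_b .$$

We have $0\le\lambda g'(\lambda)=(b+1)\lambda(1-\lambda)^b\le1$. So, for $k<l$,
$$0\le g(\lambda_k)-g(\lambda_l)\le\log\frac{\lambda_k}{\lambda_l}\le\frac12\Big(\frac{\lambda_k}{\lambda_l}-\frac{\lambda_l}{\lambda_k}\Big).$$
It follows that
$$\|\mathbf{XA}-\mathbf{AX}\|_{HS}^2=2\sum_{k<l}X_{kl}^2\{g(\lambda_k)-g(\lambda_l)\}^2\le\mathrm{df}_b.$$
Summing over the $D$ coordinates proves the lemma. $\square$

**Lemma 2** *Let $K=\varphi$, $D=1$ and $a\in\mathbb R$. Put $\zeta_j:=x_j-a-\mathrm i$, where $\mathrm i^2=-1$. Then*
$$\sum_{j,k}A_{jk}^2\,|\zeta_j^{-2}-\zeta_k^{-2}|^2\le6.$$

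**Proof:** Translate so that $a=0$. Define $\Psi:\ell^2\to\mathbb C^n$ by
$$(\Psi e_p)_j:=d_j^{-1/2}\exp(-x_j^2/2-\mathrm ix_j-1/2)\,\frac{\zeta_j^p}{\sqrt{p!}},\qquad p\ge0 .$$
Since $\zeta_j\bar\zeta_k=x_jx_k+\mathrm ix_j-\mathrm ix_k+1$, we have $\Psi\Psi^*=\mathbf S$.

Let $\mathbf T:=\operatorname{diag}(\zeta_j^{-2})$, so that $\|\mathbf T\|\le1$. Define $Qe_0=Qe_1=0$ and $Qe_p:=e_{p-2}/\sqrt{p(p-1)}$ for $p\ge2$. Then $\|Q\|_{HS}=1$, and $\mathbf T\Psi-\Psi Q$ has rank at most 2.

For $t>0$, let $\mathbf P=\mathbf P_t$ project onto the eigenvectors of $\mathbf S$ with eigenvalue greater than $t$. Put $W:=\Psi^*\mathbf S^{-1}\mathbf P$. Then
$$\Psi W=\mathbf P,\qquad\|W\|\le t^{-1/2},\qquad\|(\mathbf I-\mathbf P)\Psi\|\le t^{1/2}.$$
So the contraction $(\mathbf I-\mathbf P)\mathbf{TP}$ differs by a matrix of rank at most 2 from $(\mathbf I-\mathbf P)\Psi QW$, whose Hilbert-Schmidt norm is at most 1. By (4), $\|(\mathbf I-\mathbf P)\mathbf{TP}\|_{HS}^2\le3$.

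The transpose of this matrix is $\mathbf{PT}(\mathbf I-\mathbf P)$. Hence $\|\mathbf{TP}-\mathbf{PT}\|_{HS}^2\le6$. Finally, $\mathbf A=\int_0^1\mathbf P_t\,g'(t)\,dt$ and $g'$ is a probability density on $[0,1]$. Therefore $\|\mathbf{TA}-\mathbf{AT}\|_{HS}^2\le6$, which is the claim. $\square$

**Proof of Theorem 2:** Partition $\mathbb R^D$ into unit cubes $Q$. Let $d_Q$ be the largest $d_j$ with $x_j\in Q$, or 0 if $Q$ contains no design point. Then
$$\sum_{x_i\in Q}\frac1{d_i}\le e^{D/2},\qquad\sum_Qd_Q\le\sum_k\sum_Q\sup_{x\in Q}\varphi(x-x_k)\le Cn.\tag{5}$$
Since $\sum_jA_{ij}^2\le1$, for $R\ge1$ we obtain
$$\sum_{|x_i-x_j|\le R}A_{ij}^2\frac{d_j}{d_i}\le\sum_i\frac1{d_i}\max_{j:\,|x_i-x_j|\le R}d_j\le\sum_Qd_Q\sum_{i:\,\operatorname{dist}(x_i,Q)\le R}\frac1{d_i}\le CR^Dn.\tag{6}$$

*Part 1.* Take $R=2$ in (6), and let $Q$ have centre $a$. If $x_j\in Q$ and $|x_i-x_j|>2$, then $|\zeta_j^{-2}|\ge4/5$ and $|\zeta_i^{-2}|\le4/13$. By Lemma 2, the sum of $A_{ij}^2$ over these pairs is at most 25. As $d_i\ge1$, the pairs omitted from (6) contribute at most $25\sum_Qd_Q\le Cn$. Now use (1).

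*Part 2.* By Lemma 1 and $d_j/d_i\le n$, the pairs omitted from (6) contribute at most $nD\,\mathrm{df}_b/R^2$. Take $R=\mathrm{df}_b^{1/(D+2)}\ge1$.

*Part 3.* Let $\mathbf A_Q$ consist of the columns of $\mathbf A$ with $x_j\in Q$. By (1) and (5), it is enough to show that $\|\mathbf A_Q\|_{HS}^2\le C\log^D(b+2)$.

Translate so that $Q$ is centred at 0. From $g(\lambda)^2\le(b+1)\lambda$ we get $|\mathbf Av|^2\le(b+1)\|\Phi v\|^2$. The terms of $\Phi v$ of degree less than $p$ vanish on a subspace of codimension at most $p^D$. So (4) and (5) give
$$\|\mathbf A_Q\|_{HS}^2\le p^D+(b+1)\sum_{x_j\in Q}\frac{e^{-|x_j|^2}}{d_j}\sum_{k\ge p}\frac{|x_j|^{2k}}{k!}\le p^D+(b+1)e^{D/2}\frac{(D/4)^p}{p!}.$$
The last term is at most $C(b+1)e^{-p}$. Take $p=\lceil\log(b+2)\rceil$. $\square$

### Lower bounds

Both constructions use close pairs of design points. The next lemma reduces the variance of such a design to a Gram matrix of derivatives.

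**Lemma 3** *Let $K$ be strictly positive definite with $\varphi\le K\le2\varphi$. Suppose $K(x-y)=\langle\xi_x,\xi_y\rangle$ for a differentiable map $\xi$ into a real Hilbert space.*

*Let $Z$ consist of distinct points $y_1,\dots,y_E$ and of a finite subset of the closed unit ball containing distinct points $z_0,z_1,\dots,z_E$. Let $\Pi$ project onto the orthogonal complement of $\{\xi_z:z\in Z\}$. For $r=1,\dots,E$, let $\alpha_r$ and $\beta_r$ be the images under $\Pi$ of directional derivatives of $\xi$ at $y_r$ and $z_r$ respectively, along vectors of any length. Assume that:*

- *(a) $|Z|+2E\le n$;*
- *(b) $|y_r|\ge1+\sqrt{2\log n}$ and $\sum_s\varphi(y_r-y_s)\le\Lambda$ for all $r$;*
- *(c) the Gram matrix $\mathbf G$ of $\alpha_1,\dots,\alpha_E,\beta_1,\dots,\beta_E$ has norm at most 9, and $\langle\alpha_r,\beta_r\rangle\ge\gamma>0$ for all $r$.*

*Then there are $n$ distinct design points and an iteration $b$ such that $\mathrm{df}_b\le|Z|+2E+1$, and the variances of $2E$ of the fitted values sum to at least $c_0\gamma^2En\sigma^2/\Lambda$. Here $c_0>0$ is absolute.*

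**Proof:** Start from the design consisting of $Z$, a second copy of each of $y_1,\dots,y_E,z_1,\dots,z_E$, and enough further copies of $z_0$ to make $n$ points. Call the $2E$ indices at the $y_r$ *outer*, and the others *inner*. By (a), at least $n/2$ indices are inner. Together with (b), this gives
$$d_i\le4\Lambda+2\le6\Lambda\quad(i\text{ outer}),\qquad d_j\ge e^{-2}n/2\quad(j\text{ inner}).\tag{7}$$

Consider one of the $2E$ pairs, with indices $i,i'$, location $p$ and direction vector $u$. Move $x_{i'}$ to $p+\eta\sqrt{2d_i}\,u$, where $d_i$ is computed before any move. Do this for all the pairs. For the new design define $\Phi_\eta e_i:=d_i(\eta)^{-1/2}\xi_{x_i(\eta)}$. Then
$$\mathbf S_\eta=\Phi_\eta^*\Phi_\eta,\qquad\Phi_\eta=\Phi_0+\eta\Phi'+o(\eta).$$

By strict positive definiteness, the null space $\mathcal N$ of $\Phi_0$ is spanned by the $2E$ orthonormal vectors $(e_{i'}-e_i)/\sqrt2$ and by the contrasts among the copies of $z_0$. The map $\Pi\Phi'$ sends the former to the $\alpha_r$ and $\beta_r$, and sends the latter to 0. Thus the quadratic form $\|\Pi\Phi'v\|^2$ on $\mathcal N$ has matrix $\mathbf G\oplus0$.

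For any $w$, the vector $(\mathbf I+\eta^{-2}\mathbf S_\eta)^{-1}w$ minimizes $|v-w|^2+\eta^{-2}\|\Phi_\eta v\|^2$. Write $v=v_0+\eta v_1$, with $v_0\in\mathcal N$ and $v_1\perp\mathcal N$. As $\eta\to0$, the coefficients of this quadratic function of $(v_0,v_1)$ converge to those of
$$|v_0-w|^2+\|\Phi'v_0+\Phi_0v_1\|^2 .$$
The limit is strictly convex, so the minimizers converge. Minimizing first over $v_1$ turns the second term into $\|\Pi\Phi'v_0\|^2$. Hence $(\mathbf I+\eta^{-2}\mathbf S_\eta)^{-1}$ converges to $(\mathbf I+\mathbf G\oplus0)^{-1}$ on $\mathcal N$, and to 0 on $\mathcal N^\perp$.

Take $\eta=(b+1)^{-1/2}$ and let $b\to\infty$. Apply to these matrices the function $t\mapsto e^{1-1/t}$, which extends continuously to $[0,1]$. Since $(1-\lambda)^{b+1}-e^{-(b+1)\lambda}\to0$ uniformly on $[0,1]$, we find that $\mathbf I-\mathbf A$ converges to $e^{-\mathbf G}\oplus\mathbf I$ on $\mathcal N$, and to 0 on $\mathcal N^\perp$. Therefore
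$$\sum_{i\text{ outer},\ j\text{ inner}}A_{ij}^2\longrightarrow\|(e^{-\mathbf G})_{12}\|_{HS}^2,$$
where the subscript denotes the off-diagonal $E\times E$ block.

Let $\mathbf P$ project onto the first $E$ coordinates. In an eigenbasis of $\mathbf G$, the entries of $\mathbf Pe^{-\mathbf G}-e^{-\mathbf G}\mathbf P$ are those of $\mathbf{PG}-\mathbf{GP}$ multiplied by divided differences of $e^{-x}$ on $[0,9]$. These have modulus at least $e^{-9}$. So
$$\|(e^{-\mathbf G})_{12}\|_{HS}^2\ge e^{-18}\|\mathbf G_{12}\|_{HS}^2\ge e^{-18}\gamma^2E .$$

By (1) and (7), for large $b$ the outer variances sum to more than $e^{-20}\gamma^2En\sigma^2/(13\Lambda)$. Also $\mathrm{df}_b\le\operatorname{rank}\mathbf S_\eta\le|Z|+2E$. Fix such a $b$, and separate the remaining coincident points by a sufficiently small perturbation. $\square$

**Proof of Theorem 1:** Let $\psi$ be the fourfold convolution of the uniform density on $[-1/4,1/4]$, multiplied by a positive constant so that $\psi''(0)=-1$. It is even, $C^2$, non-negative, positive definite, supported in $[-1,1]$ and non-increasing on $[0,1]$.

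Put $K_4:=\varphi$. For $n\ge5$, let $E:=\lfloor(n-1)/4\rfloor\ge n/8$ and $K_n:=K_{n-1}+H_n$, where
$$H_n(x):=\chi w^2\sum_{|k|<4n}\Big(1-\frac{|k|}{4n}\Big)\psi\Big(\frac{x-k}{w}\Big),\qquad\chi:=8E\,|K_{n-1}''(0)|.$$
The Fourier transform of $H_n$ is the product of a non-negative function and a Fejér kernel. So $H_n$ is positive definite and $K_n$ is strictly positive definite.

As $w\to0$, both $H_n$ and $H_n'$ tend uniformly to zero, with supports in $[-4n,4n]$. Choose $0<w<1/n$ so small that
$$H_n\le2^{-n}\epsilon\varphi,\qquad|H_n'|\le2^{-n},\qquad|H_n'(x)|\le2^{-n}|\varphi'(x)|\ \text{ for }|x|\ge\tfrac12,$$
and so that $H_n\le2^{-n}\delta_{n'}$ for $5\le n'<n$. The numbers $\delta_{n'}>0$ come from the earlier stages, as described below.

We apply Lemma 3 to $K_n$, with $Z$ consisting of
$$z_r:=r/n\quad(0\le r\le E),\qquad y_r:=z_r+n+r\quad(1\le r\le E).$$
Conditions (a) and (b) hold with $\Lambda=3$.

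Being $C^2$ and positive definite, $K_{n-1}$ and $H_n$ have differentiable Hilbert space representations $\xi^{(1)}$ and $\xi^{(2)}$. Take $\xi=\xi^{(1)}\oplus\xi^{(2)}$, and let every direction vector be $\chi^{-1/2}$.

A difference of two points of $Z$ is 0, or $\pm(y_r-z_r)=\pm(n+r)$, or at distance at least $1/n$ from the integers. So $H_n'$ vanishes at all such differences. This means that the derivatives of $\xi^{(2)}$ at points of $Z$ are orthogonal to every $\xi_z$ with $z\in Z$, and hence are fixed by $\Pi$. It follows that $\mathbf G=\mathbf G^{(1)}+\mathbf G^{(2)}$, where:

- $\mathbf G^{(1)}$ is positive semidefinite, with trace at most $2E|K_{n-1}''(0)|/\chi=1/4$;
- $\mathbf G^{(2)}$ has entries $-H_n''(p-p')/\chi$, for $p,p'$ among the $y_r,z_r$ with $r\ge1$.

The matrix $\mathbf G^{(2)}$ is a direct sum of $2\times2$ blocks, one for each pair $(y_r,z_r)$. Each block has diagonal entries 1 and off-diagonal entries $1-(n+r)/(4n)\ge1/2$. Thus (c) holds with $\gamma=1/4$.

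Lemma 3 gives a design and an iteration at which $K_n$ has average variance at least $c\sigma^2n$. By continuity, there is $\delta_n>0$ such that increasing $K_n$ by at most $\delta_n$ reduces this value by at most a half. This completes stage $n$.

Let $K:=\varphi+\sum_{n\ge5}H_n$. It is $C^1$, even and strictly positive definite, and it lies between $\varphi$ and $(1+\epsilon)\varphi$. On $[0,1/2]$ every summand is non-increasing. On $[1/2,\infty)$ we have $\sum_n|H_n'|<|\varphi'|$. So $K$ is unimodal. Finally, $0\le K-K_n\le\delta_n$ for every $n\ge5$. $\square$

We turn to the normal kernel. Write $F_j$ for the homogeneous part of degree $j$ of $F\in\mathcal F$. Parts of different degrees are orthogonal, and
$$F_j(\theta)=\langle F,v_{j,\theta}\rangle,\qquad v_{j,\theta}(x):=\frac{(\theta\cdot x)^j}{j!},\qquad\langle v_{j,\theta},v_{j,\theta'}\rangle=\frac{(\theta\cdot\theta')^j}{j!}.$$
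For a large integer $L$, put
$$\varepsilon_0:=2^{-16},\qquad\kappa:=2^{-13},\qquad J:=4L,\qquad\rho:=\kappa\sqrt{2J}.$$

We next choose a finite set $\Omega$ of unit vectors in $\mathbb R^{D-1}$. For $D=2$, take $\Omega=\{1\}$. For $D\ge3$, take a maximal $C_1/\sqrt J$-separated subset of a spherical cap of angular radius $\pi/4$. On this cap,
$$0\le(\omega\cdot\omega')^k\le\exp(-k|\omega-\omega'|^2/2).$$
If $C_1=C_1(D)$ is large, the matrices $\Gamma_k:=((\omega\cdot\omega')^k)_{\omega,\omega'\in\Omega}$ have off-diagonal row sums at most $1/2$ for $k\ge J/2$. Hence
$$\tfrac12\mathbf I\le\Gamma_k\le\tfrac32\mathbf I\qquad(k\ge J/2).\tag{8}$$

Let $\mathcal G:=\{\varepsilon_0i/L:1\le i\le L\}$, and let $\theta_1,\dots,\theta_E$ list the directions $(s,\omega)\in\mathcal G\times\Omega$. Then $cL^{D/2}\le E\le CL^{D/2}$. For $D=1$, take instead $E=1$ and $\theta_1=1$.

**Lemma 4** *Let $L$ be sufficiently large, depending on $D$. For each $j\ge J$, the functions $v_{j,\theta_r}$, $1\le r\le E$, are linearly independent. Moreover, there are integers $J<J_r<2J$ and numbers $a_r>0$ with the following properties. Put*
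$$\mathcal H:=\{F\in\mathcal F:F_j(\theta_r)=0\text{ for all }r\text{ and all }j<J_r\},$$
*and define $B_k:\mathcal H\to\mathbb R^E$ by $(B_kF)_r:=\rho^{J_r+k}F_{J_r+k}(\theta_r)/a_r$. Then:*

- *(i) $\|B_k\|\le2$ for all $k\ge0$;*
- *(ii) $B_0B_0^*\ge\frac12\mathbf I$;*
- *(iii) $B_0B_1^*=0$, and $\|B_1^*e_r\|\ge\kappa/2$ for all $r$.*

**Proof:** For $D=1$, take $J_1=J+1$ and $a_1=\rho^{J_1}/\sqrt{J_1!}$. The functionals $B_k$ are then mutually orthogonal, with norms $\rho^k\{J_1!/(J_1+k)!\}^{1/2}$, and all the claims follow. Now let $D\ge2$.

*Step 1: reduction to one variable.* For a polynomial $p(s)=\sum_{i\le j}p_is^i$, put
$$\|p\|_j^2:=\sum_ii!\,(j-i)!\,p_i^2,\qquad|p|_1:=\sum_i|p_i|.$$
The bound $i!(j-i)!\le j!$ and the Cauchy-Schwarz inequality give
$$\|p\|_j\le\sqrt{j!}\,|p|_1\le2^{j/2}\|p\|_j.\tag{9}$$

Let $P(s,x')=\sum_is^iP^{(i)}(x')$ be homogeneous of degree $j\ge J$, so that $\|P\|^2=\sum_ii!\,\|P^{(i)}\|^2$. Write $P^\omega(s):=P(s,\omega)$. Split it as $P^\omega_{\rm lo}+P^\omega_{\rm hi}$, where the first part contains the powers $i\le j/2$.

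The map $T:P^{(i)}\mapsto(\sqrt{(j-i)!}\,P^{(i)}(\omega))_\omega$ satisfies $TT^*=\Gamma_{j-i}$. This matrix has unit diagonal, and it obeys (8) when $i\le j/2$. Therefore
$$\|P^\omega\|_j\le\|P\|,\qquad\sum_\omega\|P^\omega_{\rm lo}\|_j^2\le\tfrac32\|P\|^2.\tag{10}$$
Conversely, for any polynomials $p^\omega$ of degree at most $j/2$, there is a homogeneous $P$ of degree $j$ with
$$P^\omega=p^\omega\ \text{ for all }\omega,\qquad\|P\|^2\le2\sum_\omega\|p^\omega\|_j^2.\tag{11}$$
As $L\le j/2$, Lagrange interpolation and (11) allow arbitrary values $P(\theta_r)$. This proves the linear independence.

*Step 2: a greedy ordering of $\mathcal G$.* Suppose $1\le l\le L$ and that distinct $s_1,\dots,s_{l-1}\in\mathcal G$ have been chosen. For $j\ge J$ define
$$\mu_l(j):=\rho^j\max\{|p(s)|:\ s\in\mathcal G,\ \deg p\le j/2,\ \|p\|_j\le1,\ p(s_1)=\dots=p(s_{l-1})=0\}.$$
This is non-increasing in $l$. We need three estimates.

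First, $\|p\|_{j+1}\le\sqrt{j+1}\,\|p\|_j$, so
$$\mu_l(j+1)\ge\kappa\,\mu_l(j)\qquad(J\le j<2J).\tag{12}$$

Second, by (9),
$$\mu_1(j)\le\frac{(\sqrt2\rho)^j}{\sqrt{j!}}\le\frac{(\sqrt2\rho)^{2J}}{\sqrt{(2J)!}}=:\bar a_0\qquad(j\ge2J).\tag{13}$$

Third, let $p(s)=\prod_{i<l}(s-s_i)$, which has degree $k=l-1<L$. Its $k$th difference on the grid equals $k!(\varepsilon_0/L)^k$. So $\max_{\mathcal G}|p|\ge k!\{\varepsilon_0/(2L)\}^k$. Also $\|p\|_J\le2^k\sqrt{J!}$ and $k!/L^k\ge e^{-L}$. Using $(2J)!/J!\ge J^J$, we obtain
$$\frac{\mu_l(J)}{\bar a_0}\ge\Big(\frac{\varepsilon_0}{4e}\Big)^L\Big(\frac{\sqrt J}{2\rho}\Big)^J=\Big(\frac{\varepsilon_0}{256e\,\kappa^4}\Big)^L>\kappa^{-2L}.\tag{14}$$

Set $j_0:=2J$. At stage $l$, assume that $J<j_{l-1}\le2J$ and
$$\bar a_{l-1}\le\kappa^{-2(l-1)}\bar a_0,\qquad\mu_l(j)\le\bar a_{l-1}\ \text{ for all }j\ge j_{l-1}.$$
By (13), this holds for $l=1$. Let $j_l$ be the largest $j\ge J$ with $\mu_l(j)>\bar a_{l-1}/\kappa$.

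By (12) and (14), $j=J+1$ has this property. By (12) and the assumption, no $j\ge j_{l-1}-1$ has it. So $j_l$ exists. Put $\bar a_l:=\mu_l(j_l)$. The maximality of $j_l$ and (12) give
$$J<j_l\le j_{l-1}-2,\qquad\bar a_{l-1}<\bar a_l\le\kappa^{-2}\bar a_{l-1},\qquad\mu_l(j)\le\bar a_l\ \text{ for all }j\ge j_l.\tag{15}$$

Choose $p_l$ and $s_l$ attaining the maximum in $\mu_l(j_l)$, with $\rho^{j_l}p_l(s_l)=\bar a_l$. The point $s_l$ is new, because $p_l(s_l)\ne0$. By (15), the assumption holds at the next stage.

For the direction $\theta_r=(s_l,\omega)$, we set $J_r:=j_l$ and $a_r:=\bar a_l$. The space $\mathcal H$ is the orthogonal sum of its homogeneous parts. A homogeneous $P$ of degree $j$ lies in $\mathcal H$ exactly when $P^\omega(s_i)=0$ for all $\omega$ and all $i$ with $j_i>j$.

*Step 3: proof of (i).* Let $P\in\mathcal H$ be homogeneous of degree $j\ge j_l$. Let $l'$ be the least index in $\{1,\dots,l\}$ with $j_{l'}\le j$. Every $P^\omega$ vanishes at $s_1,\dots,s_{l'-1}$. Let $q^\omega$, of degree less than $l'$, interpolate $P^\omega_{\rm hi}$ at $s_1,\dots,s_{l'-1},s_l$.

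These nodes lie in $[0,\varepsilon_0]$, and $l'\le L\le j/4$. For $j/2<i\le j$, Newton's formula bounds the norm $|\cdot|_1$ of the interpolant of $s^i$ by
$$\sum_{k<l'}\binom ik\varepsilon_0^{\,i-k}2^k\le4^j\varepsilon_0^{\,j/4}.$$
By (9) and (10),
$$\|q^\omega\|_j\le2^{j/2}4^j\varepsilon_0^{\,j/4}\|P\|\le2^{-j}\|P\|.$$

The polynomial $P^\omega_{\rm lo}+q^\omega$ has degree at most $j/2$, vanishes at $s_1,\dots,s_{l'-1}$, and equals $P^\omega(s_l)$ at $s_l$. By (15), $\mu_{l'}(j)\le\bar a_{l'}\le\bar a_l$. Using (10) again, we get for large $L$
$$\frac{\rho^j}{\bar a_l}\Big\{\sum_\omega P^\omega(s_l)^2\Big\}^{1/2}\le\big(\sqrt{3/2}+2^{-J}|\Omega|^{1/2}\big)\|P\|\le2\|P\|.$$
For fixed $k$, the degrees $j_l+k$, $1\le l\le L$, are distinct. Summing the squares of these bounds over $l$ proves (i).

*Step 4: proof of (ii) and (iii).* Given $w=(w_{l,\omega})\in\mathbb R^E$, apply (11) with $j=j_l$ and $p^\omega=w_{l,\omega}\,p_l$. Summing the resulting polynomials over $l$ gives $F\in\mathcal H$ with $B_0F=w$ and $\|F\|^2\le2|w|^2$. This proves (ii).

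The operators $B_0$ and $B_1$ involve disjoint sets of degrees, because the $j_l$ differ by at least 2. So $B_0B_1^*=0$.

Finally, let $\theta_r=(s_l,\omega)$. Apply (11) with $j=j_l+1$, taking $p^\omega=p_l$ for this $\omega$ and 0 for the others. This gives $P\in\mathcal H$ with $\|P\|^2\le4J$ and $(B_1P)_r=\rho$. Hence $\|B_1^*e_r\|\ge\rho/(2\sqrt J)\ge\kappa/2$. $\square$

**Proof of Theorem 3:** We construct a set $Z$ satisfying Lemma 3. Since $\xi_x=\varphi(x)k_x$, the projected derivatives of $\xi$ and of $k$ at a point of $Z$ are proportional. We may therefore work with $k$.

*Step 1: the outer points.* Put $\delta:=\kappa/400$ and $q:=\lceil\sqrt L\rceil$. For $\theta_r=(\varepsilon_0i/L,\omega)$, set
$$\tau_r:=\frac\delta2\Big(1+\frac{i\bmod q}{q}\Big),\qquad y_r:=\rho\tau_r\theta_r .$$
For $D=1$, take $\tau_1=\delta$ and $y_1=\rho\delta$. The $y_r$ are distinct and $|y_r|\ge c\sqrt L$.

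Suppose $D\ge2$ and $|y_r-y_{r'}|\le2$. Comparing the norms of the last $D-1$ coordinates gives $\rho|\tau_r-\tau_{r'}|\le2$, and it follows that $|\theta_r-\theta_{r'}|\le C/\sqrt L$. For given $r$, the first inequality leaves at most $C$ possibilities for $i'\bmod q$. The second gives $|i-i'|\le Cq$ and leaves at most $C$ possibilities for $\omega'$.

So every ball of radius 1 contains at most $C$ of the $y_r$. Condition (b) therefore holds with $\Lambda\le C$, provided $L\ge C\log n$.

*Step 2: the limiting Gram matrix.* For $F\in\mathcal H$,
$$F(\rho\tau\theta_r)=a_r\tau^{J_r}f_r(\tau),\qquad f_r(\tau):=\sum_{k\ge0}(B_kF)_r\,\tau^k .$$
With $\mathbf T:=\operatorname{diag}(\tau_r)$, define operators from $\mathcal H$ to $\mathbb R^E$ by
$$U:=\sum_{k\ge0}\mathbf T^kB_k,\qquad U_1:=\sum_{k\ge1}k\,\mathbf T^{k-1}B_k,\qquad U_2:=\sum_{k\ge1}\mathbf T^{k-1}B_k .$$
Their $r$th coordinates are $f_r(\tau_r)$, $f_r'(\tau_r)$ and $\{f_r(\tau_r)-f_r(0)\}/\tau_r$ respectively. Since $\tau_r\le\delta$, Lemma 4(i) gives
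$$\|U-B_0\|\le8\delta,\qquad\|U_1-B_1\|\le8\delta,\qquad\|U_2-B_1\|\le8\delta .$$
By Lemma 4(ii), $UU^*\ge\frac14\mathbf I$.

Let $\Pi_0$ be the orthogonal projection of $\mathcal F$ onto
$$\ker U=\{F\in\mathcal H:F(y_r)=0\text{ for all }r\}.$$
Put $\alpha_r^0:=\Pi_0U_1^*e_r$ and $\beta_r^0:=\Pi_0U_2^*e_r$. On $\ker U$, the functional $(U_1F)_r$ is a constant multiple of $\partial_{\theta_r}F(y_r)$, and $(U_2F)_r$ is a constant multiple of $F_{J_r}(\theta_r)$. Therefore
$$\alpha_r^0\text{ is a multiple of }\Pi_0\,\partial_{\theta_r}k_{y_r},\qquad\beta_r^0\text{ is a multiple of }\Pi_0\,v_{J_r,\theta_r},\tag{16}$$
where $\partial_\theta k_y$ denotes the derivative of $y\mapsto k_y$ along $\theta$.

Let $w_r:=B_1^*e_r$, so that $\kappa/2\le\|w_r\|\le2$ and $B_0w_r=0$. Then
$$\|w_r-\Pi_0w_r\|\le2|Uw_r|=2|(U-B_0)w_r|\le32\delta.$$
So both $\alpha_r^0$ and $\beta_r^0$ lie within $40\delta\le\|w_r\|/5$ of $w_r$. Writing $\mathbf G^0$ for the Gram matrix of these $2E$ vectors, we conclude that
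$$\langle\alpha_r^0,\beta_r^0\rangle\ge\tfrac{14}{25}\|w_r\|^2>\kappa^2/8,\qquad\|\mathbf G^0\|\le2(2+8\delta)^2<9.\tag{17}$$

*Step 3: the low-degree constraints.* Let
$$W_0:=\operatorname{span}\{v_{j,\theta_r}:j<J,\ 1\le r\le E\}.$$
The null space of $\Pi_0$ is spanned by $W_0$ together with
$$v_{j,\theta_r}\quad(J\le j<J_r)\qquad\text{and}\qquad k_{y_r},\qquad1\le r\le E.\tag{18}$$
The vectors (18) are linearly independent modulo $W_0$. For the $v_{j,\theta_r}$ this follows from Lemma 4 and the orthogonality of different degrees. The $k_{y_r}$ are independent modulo $\mathcal H^\perp$ because $U$ is onto.

Convergence of finite-dimensional subspaces will mean norm convergence of their orthogonal projections. The Gram-Schmidt process gives the following fact.

> $(*)$ If subspaces converge to $W$, and finitely many vectors converge to limits that are independent modulo $W$, then the enlarged spans converge to the span of $W$ and those limits.

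Call $W$ *attainable* if it is a limit of spaces spanned by $\dim W$ functions $k_z$ with $|z|\le1$. Limits of attainable spaces are attainable.

Let $W$ be attainable, and let $j$ be the least index with $v_{j,\theta}\notin W$. Modulo $W$,
$$k_{t\theta}\equiv t^j\{v_{j,\theta}+O(t)\}.$$
By $(*)$, the space $W+\mathbb Rk_{t\theta}$ is attainable for small $t\ne0$, and it converges to $W+\mathbb Rv_{j,\theta}$. So the latter is attainable. Starting from $\{0\}$ and repeating this step shows that $W_0$ is attainable.

*Step 4: the inner points.* For small $t>0$, take the points $it\theta_r$ with $1\le i\le J_r-J$, and put $z_r:=t\theta_r$. Let $W(t)$ be spanned by $W_0$, the functions $k_z$ at these points, and the $k_{y_r}$. Modulo $W_0$,
$$k_{u\theta_r}\equiv u^JV_r(u),\qquad V_r(u):=\sum_{k\ge0}u^kv_{J+k,\theta_r}.$$

As $t\to0$, the successive divided differences of $V_r$ at $t,2t,\dots,(J_r-J)t$ converge to $v_{j,\theta_r}$, $J\le j<J_r$. By $(*)$, $W(t)$ converges to the null space of $\Pi_0$.

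Now take the divided difference on all these nodes with the node $t$ doubled. It converges to $v_{J_r,\theta_r}$, and modulo $W(t)$ it is a multiple of $\partial_{\theta_r}k_{z_r}$. By (16), suitable multiples of the projections of $\partial_{\theta_r}k_{y_r}$ and $\partial_{\theta_r}k_{z_r}$ onto $W(t)^\perp$ converge to $\alpha_r^0$ and $\beta_r^0$.

Fix $t$ so small that:

- the strict inequalities in (17) hold for these projected vectors;
- the points $it\theta_r$ lie in the unit ball;
- the functions added to $W_0$ in forming $W(t)$ are independent modulo $W_0$.

Next, replace $W_0$ by a sufficiently close space $\operatorname{span}\{k_z:z\in Z_0\}$, where $Z_0$ lies in the unit ball and $|Z_0|=\dim W_0\le EJ$. By $(*)$, the strict inequalities persist. The independence also persists, so all the points are distinct.

Let $Z$ consist of $Z_0$, the points $it\theta_r$ and the $y_r$, and choose any $z_0\in Z_0$. Then condition (c) holds with $\gamma=\kappa^2/8$, and
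$$|Z|+2E+1\le2EJ+3E+1\le3EJ.$$

*Step 5: the choice of $L$.* For $D\ge2$ we have $3EJ\le CL^{1+D/2}$. Take $L=\lfloor c\,\nu^{2/(D+2)}\rfloor$, with $c$ so small that $3EJ\le\nu\le n$. This gives (a). If the constant in the hypothesis on $\nu$ is large enough, then $L$ is large enough for Lemma 4 and for Step 1. Lemma 3 now yields $\mathrm{df}_b\le\nu$ and
$$\operatorname{ave-var}(\widehat{\mathbf m}_b)\ge c\,\sigma^2E\ge c\,\sigma^2\nu^{D/(D+2)}.$$

For $D=1$, take $L=\lceil C\log n\rceil$, so that (a) holds for large $n$. Lemma 3 gives $\mathrm{df}_b\le3J\le C\log n$, and two fitted values whose variances sum to at least $c\,\sigma^2n$. $\square$
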